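\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\matR}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\begin{document}

\title{Sharp limits of early fusion for multilayer graphs with missing nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When nodes are missing from some layers of a multilayer graph, the simplest way to cluster it is to fill the gaps, add up the layers and apply spectral clustering. Braun, Tyagi and Biernacki bounded the error of this method when the gaps are filled with zeros, suggested from simulations that it has a threshold, and asked for a guarantee for an iterative variant. We determine how far such methods can go. Let each node be seen in each of $L$ layers with probability $\rho$, let $\kappa$ be the condition number of the connectivity matrix, and let the number of nodes tend to infinity. Zero filling has a sharp threshold at $\kappa=1+\rho L/(1-\rho)$. Beyond it, the output can be independent of the communities however dense the layers are. We then optimize over all weights and fill-in values that depend on where the two endpoints were seen. With at least four communities and $\rho\le 1/2$, the largest condition number that can be handled is $\exp(L\Lambda(\rho)+o(L))$, where
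\[
\Lambda(\rho)=\rho\log 2+(\tfrac12-\rho)\log(1-2\rho)-(1-\rho)\log(1-\rho).
\]
For $\rho>1/2$ and $L$ large it is infinite. Both the optimal weights and the matching lower bound come from the Kneser graph. Finally, we construct an example in which iterative imputation does not get past the threshold of zero filling: it locks forever onto the set of nodes observed in one layer.
\end{abstract}

\section{Introduction}

A multilayer graph records several kinds of interaction within one population, and a community structure shared by the layers can be estimated by pooling them. Early fusion does this by merging the layers into a single matrix, to which spectral clustering is applied. It is attractive because it needs only one eigendecomposition and no matching of labels between layers.

In applications each layer often covers only part of the population. \citet{btb} modelled this by keeping each of the $n$ nodes in each of the $L$ layers independently with probability $\rho$, and they proposed two early fusion methods. The first (their Algorithm~2) replaces the unobserved entries by zeros. Their Theorem~2 bounds its misclustering rate by a noise term plus a missing data term. The latter is at least of order $(\rho^{-2}-1)^2\log(n)/L$, so the bound says nothing when $L$ is fixed and $n$ grows. In their simulations the method works with few layers, but it breaks down for small $\rho$, and adding nodes then does not help. They suggested that a threshold links $\rho$ to the gap between the connection probabilities. Their second method (Algorithm~3) re-estimates the unobserved entries iteratively. It did better in their experiments, and they left its analysis open.

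These observations raise three questions. Where is the threshold of zero filling? How far can it be moved by a better choice of weights and fill-in values? Does iterating remove it? We answer them in the regime where the noise term vanishes, so that every remaining error is caused by the missing nodes.

\subsection{Related work}

\paragraph{Multilayer block models.} With complete layers, spectral clustering of the sum was analysed by \citet{bhatta} and \citet{paul}. Fundamental limits for complete layers were obtained by \citet{chenliuma}, \citet{leizhangzhu} and \citet{gong}, among others. The obstruction studied here is absent when $\rho=1$. Clustering of incomplete feature vectors is studied by \citet{zheng} and \citet{even}. For early fusion of graphs with missing nodes, we know of no lower bound, and of no upper bound sharper than that of \citet{btb}.

\paragraph{Masks and spectral methods.} The role of the spectral gap of the observation mask is well known in matrix completion \citep{heiman,bhojanapalli}. The idea of reweighting the observed entries so that the mask resembles the all-ones matrix appears in \citet{leeshraibman} and \citet{chengge}. We use this idea, and our contribution is to find the best possible reweighting for the mask created by missing nodes. A related effect of ill-conditioning arises in PCA with a deleted diagonal \citep{zhouchen}. In geometric block models, eigenvectors that describe the geometry can likewise outrank those that describe the communities \citep{avrachenkov}.

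\paragraph{Kneser graphs.} Our lower bound builds on the eigenvalue proof by \citet{lovasz} of the theorem of \citet{ekr}. We combine it with the duality between the operator and trace norms, which \citet{razborov} applied to set disjointness in communication complexity.

\subsection{Contributions}
Let $\kappa$ be the condition number of the connectivity matrix.
\begin{itemize}
\item Section~\ref{sec:zero} shows that zero filling has a sharp threshold at $\kappa_0=1+\rho L/(1-\rho)$. Below it the method beats random guessing, and it has the smallest possible error once $\rho L$ is large. Above it the method can be exactly as bad as random guessing.
\item Section~\ref{sec:weights} constructs signed weights that tolerate an exponentially larger condition number. Order $\log\kappa$ observations per node suffice, whereas zero filling needs about $(1-\rho)\kappa$.
\item Section~\ref{sec:lower} contains our main result, a matching lower bound for all weights and fill-in values. It gives the exponent $\Lambda(\rho)$ and a discontinuity at $\rho=1/2$.
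\item Section~\ref{sec:iter} shows that no general guarantee for iterative imputation can hold beyond $\kappa_0$, whatever the number of iterations.
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and denote the standard basis of $\matR^K$ by $e_1,\dots,e_K$. The singular values of an operator $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. Its operator norm is $\norm{B}$ and its trace norm is $\norm{B}_*=\sum_j\sigma_j(B)$. A symmetric kernel $g$ on a finite probability space with law $\mu$ defines the operator $Gf(S)=\sum_T g(S,T)f(T)\mu(T)$ on $L^2(\mu)$. The symbol $o_P(1)$ refers to convergence in probability as $n\to\infty$. Logarithms are natural and $0\log0=0$.

\section{Problem setup}\label{sec:setup}

\subsection{Multilayer block model with missing nodes}\label{sec:model}
Fix $K\ge2$, $L\ge2$, $\rho\in(0,1)$ and an invertible symmetric matrix $\Pi\in[0,1]^{K\times K}$, with condition number $\kappa(\Pi)=\sigma_1(\Pi)/\sigma_K(\Pi)$. The sparsity factor $\alpha_n\in(0,1]$ is any sequence with $n\alpha_n\ge\log n$.

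The labels $z(1),\dots,z(n)$ are independent and uniform on $[K]$. Independently of the labels, node $i$ is present in layer $l$ with probability $\rho$, independently over $i$ and $l$. Let $J_l$ be the set of nodes present in layer $l$. The \emph{pattern} of node $i$ is $S_i=\{l:i\in J_l\}$, and it has law $\mu(S)=\rho^{|S|}(1-\rho)^{L-|S|}$. We regard $w_l=\indic_{l\in S}$ and $N=|S|$ as functions of a pattern, so that $N$ is binomial with parameters $L$ and $\rho$. Given the labels and patterns, the edges $A^{(l)}_{ij}$, $i<j$, are independent Bernoulli variables with mean $\alpha_n\Pi_{z(i)z(j)}$. We observe the patterns and the entries $A^{(l)}_{ij}$ with $l\in S_i\cap S_j$.

The misclustering rate of $\hat z:[n]\to[K]$ is
\[
r(\hat z,z)=\min_{\pi}\frac1n\,\big|\{i:\hat z(i)\ne\pi(z(i))\}\big|,
\]
where $\pi$ ranges over the permutations of $[K]$. Random guessing gives $1-1/K$. The labels of the nodes that are never observed are independent of the data, so every estimator has $r(\hat z,z)\ge r_0-o_P(1)$, where
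\[
r_0=(1-1/K)(1-\rho)^L .
\]

\subsection{Affine fusion rules}\label{sec:rules}
An \emph{affine rule} is given by symmetric real functions $h,g_1,\dots,g_L$ of two patterns. They may depend on $K$, $L$, $\rho$ and $\Pi$, but not on $n$. The rule forms the matrix with zero diagonal and
\begin{equation}\label{eq:rule}
\hat A_{ij}=\alpha_n h(S_i,S_j)+\sum_{l\in S_i\cap S_j}g_l(S_i,S_j)A^{(l)}_{ij},\qquad i\ne j .
\end{equation}
It then applies spectral clustering as in \citet{btb}. That is, it computes orthonormal eigenvectors for the $K$ eigenvalues of $\hat A$ of largest absolute value, and returns a global minimizer of the $K$-means cost of the rows of the resulting $n\times K$ matrix.

Zero filling is the rule $h=0$, $g_l=1$. The class also contains inverse probability weighting, filling with any constant, averaging over the layers that contain both endpoints, and normalizing by the number of appearances of each endpoint.

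The total weight given to a pair is $g(S,T)=\sum_{l\in S\cap T}g_l(S,T)$. It satisfies
\begin{equation}\label{eq:vanish}
g(S,T)=0\quad\text{whenever } S\cap T=\emptyset .
\end{equation}
Conversely, every symmetric $g$ that satisfies \eqref{eq:vanish} is obtained by taking $g_l(S,T)=g(S,T)/|S\cap T|$. We denote its operator on $L^2(\mu)$ by $G$.

The \emph{type} of node $i$ is $\tau_i=(z(i),S_i)$, and its law is denoted by $\nu$. For large $n$ the rule is governed by the operator $M$ on $L^2(\nu)$ with kernel
\begin{equation}\label{eq:M}
M\big((k,S),(k',T)\big)=\Pi_{kk'}\,g(S,T)+h(S,T).
\end{equation}
We include in the definition of an affine rule that $M$ has rank at least $K$, since otherwise some of the $K$ eigenvectors are determined by noise. If $h=0$ then $M=K^{-1}\Pi\otimes G$, and the rank condition only says that $g\neq0$.

\section{Zero filling: the exact threshold}\label{sec:zero}

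When $h=0$, each eigenvalue of $\Pi$ is multiplied by each eigenvalue of $G$. A strong direction of $\Pi$ therefore appears several times in the spectrum, and its copies can push a weak direction out of the top $K$. For zero filling this happens when $\kappa(\Pi)$ exceeds
\[
\kappa_0=1+\frac{\rho L}{1-\rho}.
\]

\begin{theorem}\label{thm:zero}
Let $\hat z$ be the output of zero filling in the model of Section~\ref{sec:model}.
\begin{enumerate}[(i)]
\item If $\kappa(\Pi)<\kappa_0$, then $r(\hat z,z)\le 1-1/K-c+o_P(1)$ for some $c>0$ that does not depend on $n$. If in addition $\rho L\ge1000K$, then $r(\hat z,z)=r_0+o_P(1)$.
\item If $\kappa(\Pi)>\kappa_0$, $L\ge K$, and $\Pi$ has diagonal entries $p$ and off-diagonal entries $q$, then $r(\hat z,z)=1-1/K+o_P(1)$.
\end{enumerate}
\end{theorem}

All proofs are in the supplementary material.

\begin{remark}
For the matrix in (ii) with $p>q$, we have $\kappa(\Pi)=1+Kq/(p-q)$. Zero filling thus changes from useless to informative at
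\[
\rho^*=\frac{Kq}{Kq+L(p-q)} .
\]
This is a threshold of the kind suggested in Section~6.1 of \citet{btb}. It depends neither on $n$ nor on $\alpha_n$. Their simulations have $K=3$ and $q\approx0.7p$, for which the formula gives $\rho^*\approx7/(7+L)$.
\end{remark}

\begin{remark}
In this model, below the threshold and for $\rho L$ large, the missing data term of order $\log(n)/L$ can be replaced by the optimal value $r_0$. By a diagonal argument, zero filling is consistent along sequences $L=L_n$ that tend to infinity arbitrarily slowly. The condition $L\gg\log n$ is therefore not necessary.
\end{remark}

\section{The best affine rule}\label{sec:best}

We would like $G$ to have a flat leading eigenfunction and a large ratio $\sigma_1(G)/\sigma_2(G)$. The only constraint on $g$ is \eqref{eq:vanish}, and this brings in the Kneser graph.

\subsection{Weights from the Kneser graph}\label{sec:weights}
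For $0\le m\le L/2$, the Kneser graph has the $m$-subsets of $[L]$ as vertices, and it joins two subsets when they are disjoint. Let $D_m$ be its adjacency matrix divided by its degree $\binom{L-m}{m}$, so that $D_0=(1)$. By Lemma~\ref{lem:kneser},
\begin{equation}\label{eq:energy}
\calE(L,m):=\norm{D_m}_*=2^m\prod_{i=1}^m\frac{L-2m+2i-1}{L-2m+i}\ \ge\ 2^m .
\end{equation}
Let $P$ be the orthogonal projection on constant vectors. For $1\le m\le L/2$ define
\begin{equation}\label{eq:gamma}
\Gamma=P-\frac{\sign(D_m-P)}{\calE(L,m)-1},
\end{equation}
where the sign function is applied to the eigenvalues and $\sign(0)=0$.

\begin{algorithm}[!ht]
\caption{Early fusion with Kneser weights}\label{alg:kneser}
\begin{flushleft}
\textbf{Input:} The number of communities $K$, the patterns, the observed entries, and an integer $m\in[L]$.
\end{flushleft}
\begin{algorithmic}[1]
\State Set $g(S,T)=0$ if $|S|<m$ or $|T|<m$.
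\State If $m>L/2$, set $g(S,T)=1$ for the remaining pairs.
\State If $m\le L/2$, set $g(S,T)$ for the remaining pairs to the average of $\binom Lm\Gamma_{S'T'}$ over all $m$-subsets $S'\subset S$ and $T'\subset T$.
\State Form $\hat A$ by \eqref{eq:rule} with $h=0$ and $g_l(S,T)=g(S,T)/|S\cap T|$, and apply spectral clustering.
\end{algorithmic}
\textbf{Output:} The resulting labels $\hat z$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that either $m>L/2$, or $m\le L/2$ and $\kappa(\Pi)<\calE(L,m)-1$. Then the output of Algorithm~\ref{alg:kneser} satisfies
\[
r(\hat z,z)=(1-1/K)\,\prob(N<m)+o_P(1).
\]
\end{theorem}

\begin{remark}
The weights depend only on $L$ and $m$, and by \eqref{eq:energy} any $m>\log_2(\kappa(\Pi)+1)$ is admissible. This holds even when $\rho^2L$ is small, in which case most pairs of nodes never appear in a common layer.
\end{remark}

\subsection{A lower bound for all affine rules}\label{sec:lower}
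For $\kappa>1$ let
\[
\Pi_\kappa=I_K-\tfrac12(1-\kappa^{-1})(e_1-e_2)(e_1-e_2)^T .
\]
This matrix has entries in $[0,1]$ and condition number $\kappa$. Communities $1$ and $2$ are similar, and the others are well separated.

\begin{theorem}\label{thm:lower}
Let $\rho\le1/2$, $K\ge4$ and $\Pi=\Pi_\kappa$. There is a constant $C_K$, depending only on $K$, such that for every affine rule and every integer $1\le m\le L/2$,
\[
r(\hat z,z)\ \ge\ \frac1K\,\expec\Big[\Big(1-\frac NL\Big)\indic_{N\le m}\Big]
-C_K\left(\frac{L^2\log(1/\rho)\,\calE(L,m)}{\kappa}\right)^{1/4}-o_P(1).
\]
For rules with $h=0$ the same bound holds for every $K\ge2$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} involve the same quantity $\calE(L,m)$, and both are used with $m$ close to $\rho L$. Fix a target error $\varepsilon\in(0,\frac1{4K})$. Let $\kappa^*(L)$ be the supremum of the numbers $\kappa$ with the following property: for every $\Pi$ with $\kappa(\Pi)\le\kappa$, some affine rule achieves $r(\hat z,z)\le\varepsilon+o_P(1)$.

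\begin{corollary}\label{cor:exponent}
Fix $K\ge4$ and $\rho$. If $\rho\le1/2$, then
\[
\lim_{L\to\infty}\frac{\log\kappa^*(L)}{L}=\Lambda(\rho)=\rho\log 2+\Big(\frac12-\rho\Big)\log(1-2\rho)-(1-\rho)\log(1-\rho).
\]
If $\rho>1/2$, then $\kappa^*(L)=\infty$ for all large $L$.
\end{corollary}

The exponent is $\rho\log2+O(\rho^2)$ for small $\rho$. It equals $\log 2$ at $\rho=1/2$, where it jumps to infinity.

\begin{remark}
For $\rho<1/2$ and $\kappa$ beyond the threshold, Theorem~\ref{thm:lower} gives an error of at least $(1-\rho)/K-o(1)$ as $L\to\infty$. Its proof shows that communities $1$ and $2$ are told apart on at most a fraction $\rho+o(1)$ of their nodes. Discarding all layers but one already achieves that fraction.
\end{remark}

\begin{remark}
The obvious corrections of zero filling fall short. By Step~1 of Appendix~\ref{app:lower}, a rule with $h=0$ merges communities $1$ and $2$ of $\Pi_\kappa$ as soon as $\kappa>\sigma_1(G)/\sigma_2(G)$.

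For the degree normalization $g=|S\cap T|/\sqrt{|S||T|}$, the operator $G$ has leading eigenvalue $\rho$, trace $1-(1-\rho)^L$, and $L-1$ further nonzero eigenvalues, all equal. The ratio is therefore $\kappa_0+O(1)$ as $L\to\infty$.

Averaging over common layers gives $g=1-\indic_{S\cap T=\emptyset}$. The subtracted kernel is the $L$-th tensor power of one with eigenvalues $\lambda_\pm=\frac12\big(1-\rho\pm\sqrt{(1-\rho)(1+3\rho)}\big)$, so $\lambda_+^{L-1}|\lambda_-|\le\sigma_2(G)\le\lambda_+^L$. The resulting exponent $-\log\lambda_+$ is only $\rho^2+O(\rho^3)$.
\end{remark}

\begin{remark}
The lower bound concerns early fusion, and the information is present in the data. In our regime spectral clustering of a single layer is consistent for every $\Pi$ \citep{leirinaldo}, and any two layers share about $\rho^2n$ nodes. Matching the labels across layers then gives the error $r_0$. So for ill-conditioned $\Pi$, clustering the layers separately beats every affine rule.
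\end{remark}

\section{Iterative imputation: an absorbing partition}\label{sec:iter}

Algorithm~3 of \citet{btb} is not an affine rule. It starts from the zero-filled layers $A^{(l),0}$ and repeats the following steps for $t=0,1,\dots$
\begin{enumerate}
\item Apply spectral clustering to $\sum_lA^{(l),t}$ to obtain $\hat z^t$.
\item For each $l$, compute the averages of $A^{(l),t}$ over the $K^2$ blocks defined by $\hat z^t$.
\item Obtain $A^{(l),t+1}$ by replacing each entry outside $J_l\times J_l$ with the average of its block.
\end{enumerate}
If one cluster consists of the nodes missing from layer $l$, then the blocks used to impute that layer contain no observed entry, and their averages never change. We show that the algorithm is drawn into this state as soon as one layer is slightly denser than the others.

Take $K=2$ and $\alpha_n=1$, and give layer $l$ the connectivity matrix
\begin{equation}\label{eq:example}
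\Pi^{(l)}=a_l\,p\begin{pmatrix}1+\kappa^{-1}&1-\kappa^{-1}\\1-\kappa^{-1}&1+\kappa^{-1}\end{pmatrix},\qquad a_1=a,\quad a_2=\dots=a_L=1 .
\end{equation}
Each of these matrices has condition number $\kappa$.

\begin{theorem}\label{thm:iter}
Fix $\rho<1/2$, $a>1$ and $0<p\le1/(2a)$. There are $t_0$ and $L_0$, depending only on these parameters, such that the following holds in the model \eqref{eq:example} for all $L\ge L_0$ and $\kappa\ge\kappa_0$. With probability tending to one, the clusters of $\hat z^t$ are exactly $J_1$ and $J_1^c$ for all $t\ge t_0$, and for $t<t_0$ they differ from these sets in at most $e^{-L/4}n$ nodes. In particular,
\[
\inf_{t\ge t_0}r(\hat z^t,z)=\tfrac12-o_P(1).
\]
\end{theorem}

\begin{remark}
The layers in this example are dense and assortative, and $a$ can be arbitrarily close to $1$. If the weights of layer $1$ are divided by $a$, Algorithm~\ref{alg:kneser} has the same operator $M$ as with identical layers. It therefore has small error on this example up to $\kappa=e^{L\Lambda(\rho)-o(L)}$, while iterative imputation fails at a value of $\kappa$ that is linear in $L$.
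\end{remark}

\section{Future work}
We let $n$ tend to infinity before $L$. The Kneser weights are large and have both signs, so they amplify noise, and we make no claim that they beat zero filling on small graphs. The best compromise between this noise and the bias caused by the mask remains to be found.

Theorem~\ref{thm:lower} leaves open rules with $h\ne0$ when $K\le3$. Some restriction is needed there, because for $K=2$ and $\Pi=\Pi_\kappa$, filling with the mean density keeps the community direction among the top two eigenvectors for every $\kappa$. The theorem also relies on the clustering step of Section~\ref{sec:rules}. Methods that use more than $K$ eigenvectors, or that normalize the rows, need a separate analysis. Finally, we do not know how likely iterative imputation is to be absorbed when all layers have exactly the same law.

\begin{thebibliography}{99}

\bibitem[Avrachenkov et~al.(2021)]{avrachenkov}
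K.~Avrachenkov, A.~Bobu, and M.~Dreveton.
\newblock Higher-order spectral clustering for geometric graphs.
\newblock \emph{Journal of Fourier Analysis and Applications}, 27, 2021.

\bibitem[Bhattacharyya and Chatterjee(2018)]{bhatta}
S.~Bhattacharyya and S.~Chatterjee.
\newblock Spectral clustering for multiple sparse networks: I.
\newblock \emph{arXiv}, 1805.10594, 2018.

\bibitem[Bhojanapalli and Jain(2014)]{bhojanapalli}
S.~Bhojanapalli and P.~Jain.
\newblock Universal matrix completion.
\newblock In \emph{International Conference on Machine Learning}, 2014.

\bibitem[Braun et~al.(2021)]{btb}
G.~Braun, H.~Tyagi, and C.~Biernacki.
\newblock Clustering multilayer graphs with missing nodes.
\newblock \emph{arXiv}, 2103.03235, 2021.

\bibitem[Chen et~al.(2020)]{chenliuma}
S.~Chen, S.~Liu, and Z.~Ma.
\newblock Global and individualized community detection in inhomogeneous multilayer networks.
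\newblock \emph{arXiv}, 2012.00933, 2020.

\bibitem[Cheng and Ge(2018)]{chengge}
Y.~Cheng and R.~Ge.
\newblock Non-convex matrix completion against a semi-random adversary.
\newblock In \emph{Conference on Learning Theory}, 2018.

\bibitem[Erd\H{o}s et~al.(1961)]{ekr}
P.~Erd\H{o}s, C.~Ko, and R.~Rado.
\newblock Intersection theorems for systems of finite sets.
\newblock \emph{Quarterly Journal of Mathematics}, 12:313--320, 1961.

\bibitem[Even(2026)]{even}
B.~Even.
\newblock Clustering Gaussian mixtures with missing data: computational and statistical thresholds.
\newblock \emph{arXiv}, 2612.03565, 2026.

\bibitem[Godsil and Royle(2001)]{godsil}
C.~Godsil and G.~Royle.
\newblock \emph{Algebraic Graph Theory}.
\newblock Springer, 2001.

\bibitem[Gong et~al.(2026)]{gong}
S.~Gong, D.~Huang, and Z.~Li.
\newblock Fundamental limits of community detection in contextual multi-layer stochastic block models.
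\newblock \emph{arXiv}, 2602.08173, 2026.

\bibitem[Graf and Luschgy(2000)]{graf}
S.~Graf and H.~Luschgy.
\newblock \emph{Foundations of Quantization for Probability Distributions}.
\newblock Springer, 2000.

\bibitem[Heiman et~al.(2014)]{heiman}
E.~Heiman, G.~Schechtman, and A.~Shraibman.
\newblock Deterministic algorithms for matrix completion.
\newblock \emph{Random Structures \& Algorithms}, 45(2), 2014.

\bibitem[Lee and Shraibman(2013)]{leeshraibman}
T.~Lee and A.~Shraibman.
\newblock Matrix completion from any given set of observations.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Lei and Rinaldo(2015)]{leirinaldo}
J.~Lei and A.~Rinaldo.
\newblock Consistency of spectral clustering in stochastic block models.
\newblock \emph{The Annals of Statistics}, 43(1):215--237, 2015.

\bibitem[Lei et~al.(2023)]{leizhangzhu}
J.~Lei, A.~R. Zhang, and Z.~Zhu.
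\newblock Computational and statistical thresholds in multi-layer stochastic block models.
\newblock \emph{arXiv}, 2311.07773, 2023.

\bibitem[Lov\'asz(1979)]{lovasz}
L.~Lov\'asz.
\newblock On the Shannon capacity of a graph.
\newblock \emph{IEEE Transactions on Information Theory}, 25(1):1--7, 1979.

\bibitem[Lv and Wang(2012)]{lvwang}
B.~Lv and K.~Wang.
\newblock The energy of Kneser graphs.
\newblock \emph{MATCH Communications in Mathematical and in Computer Chemistry}, 68, 2012.

\bibitem[Paul and Chen(2020)]{paul}
S.~Paul and Y.~Chen.
\newblock Spectral and matrix factorization methods for consistent community detection in multi-layer networks.
\newblock \emph{The Annals of Statistics}, 48(1):230--250, 2020.

\bibitem[Pollard(1981)]{pollard}
D.~Pollard.
\newblock Strong consistency of $k$-means clustering.
\newblock \emph{The Annals of Statistics}, 9(1):135--140, 1981.

\bibitem[Razborov(2003)]{razborov}
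A.~A. Razborov.
\newblock Quantum communication complexity of symmetric predicates.
\newblock \emph{Izvestiya: Mathematics}, 67(1):145--159, 2003.

\bibitem[Zheng et~al.(2024)]{zheng}
L.~Zheng, A.~Chang, and G.~I. Allen.
\newblock Cluster quilting: spectral clustering for patchwork learning.
\newblock \emph{arXiv}, 2406.13833, 2024.

\bibitem[Zhou and Chen(2025)]{zhouchen}
Y.~Zhou and Y.~Chen.
\newblock Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA.
\newblock \emph{The Annals of Statistics}, 53(1), 2025.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

Appendices~\ref{app:zero} to~\ref{app:iter} prove the four theorems in order, and Appendix~\ref{app:aux} proves the auxiliary lemmas.

The first three proofs use the following notion. Let $\tau=(z,S)$ have law $\nu$. A \emph{limit output} of an affine rule is a pair $(X,Y)$ of random variables, jointly distributed with $\tau$, with two properties.
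\begin{itemize}
\item $X=\Phi(\tau)\in\matR^K$, where the coordinates $\phi_1,\dots,\phi_K$ of $\Phi$ are orthonormal eigenfunctions of $M$ whose eigenvalues have absolute values $\sigma_1(M),\dots,\sigma_K(M)$.
\item $Y$ minimizes $\expec\norm{X-\expec[X|Y]}^2$ among all $[K]$-valued random variables.
\end{itemize}
Its error is $\min_\pi\prob(Y\ne\pi(z))$. By Lemma~\ref{lem:limit}, it is enough to bound the error of every limit output. By Lemma~\ref{lem:kmeans}, $Y$ is always a function of $X$ and takes all $K$ values.

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

\textbf{Step 1: the spectrum.} Here $g(S,T)=\sum_lw_l(S)w_l(T)$. The nonzero eigenvalues of $G$ are those of the Gram matrix of $w_1,\dots,w_L$, which has diagonal entries $\rho$ and off-diagonal entries $\rho^2$. They are $\rho^2L+\rho(1-\rho)$, with eigenfunction $N$, and $\rho(1-\rho)$, with multiplicity $L-1$. Hence $\sigma_1(G)/\sigma_2(G)=\kappa_0$.

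In case (ii), $\Pi$ has eigenvalue $p+(K-1)q=\sigma_1(\Pi)$ on constant vectors and $p-q$ on their orthogonal complement. Since $\sigma_1(\Pi)\sigma_2(G)>|p-q|\sigma_1(G)$, the $L$ leading eigenfunctions of $M$ depend on $S$ only. As $L\ge K$, the same is true of $X$ and hence of $Y$. So $Y$ is independent of $z$ and the error is $1-1/K$. This proves (ii).

In case (i), $\sigma_K(\Pi)\sigma_1(G)>\sigma_1(\Pi)\sigma_2(G)$. The $K$ leading eigenfunctions therefore span $\matR^K\otimes N$. Up to a scaling and an orthogonal map, neither of which affects $Y$, we have $X=Ne_z$.

\medskip
\textbf{Step 2: the error is below $1-1/K$.} Suppose that the error is $1-1/K$, and let $Q_{ak}=\prob(Y=a,z=k)$. The probabilities $\prob(Y=\pi(z))$ have average $1/K$ over $\pi$, so they all equal $1/K$. Comparing permutations that differ by a transposition gives $Q_{ak}+Q_{bj}=Q_{aj}+Q_{bk}$ for all $a,b,j,k$. Summing over $b$ gives $Q_{ak}=Q_{aj}$, so $Y$ is independent of $z$.

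Put $d=\rho L$ and $y=d/(1-\rho)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:indep}
\expec\norm{\expec[X|Y]}^2=\expec\sum_k\expec[N\indic_{z=k}|Y]^2\le\frac{\expec N^2}{K}=\frac{d^2}{K}\Big(1+\frac1y\Big).
\end{equation}
Now let $Y'=z$ if $N\ge1$ and $Y'=1$ otherwise. With $\beta_0=(1-\rho)^L$,
\[
\expec\norm{\expec[X|Y']}^2=\frac{d^2}{K}\Big(\frac{K-1}{1-\beta_0}+\frac1{1+(K-1)\beta_0}\Big)\ge\frac{d^2}{K}\cdot\frac2{1-\beta_0^2}.
\]
Since $\beta_0^2\ge e^{-2y}>(1-y)/(1+y)$, this is strictly larger than \eqref{eq:indep}. But an optimal $Y$ maximizes $\expec\norm{\expec[X|Y]}^2$, a contradiction. There are finitely many partitions of the types, so the first claim of (i) follows.

\medskip
\textbf{Step 3: the exact error.} Let $d\ge1000K$ and rescale so that $X=(N/d)e_z$. The centres $e_1,\dots,e_K$ have cost at most $1/d$. By Chebyshev's inequality, $|N/d-1|\le1/20$ with probability at least $4/5$. If no optimal centre were within $1/10$ of $e_k$, the optimal cost would be at least $1/(500K)>1/d$. We can therefore number the optimal centres so that $\delta:=\max_k\norm{c_k-e_k}\le1/10$. For $t\ge0$ and $j\ne k$,
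\begin{equation}\label{eq:ray}
\norm{te_k-c_j}^2-\norm{te_k-c_k}^2\ge2t(1-2\delta)-4\delta,
\end{equation}
which is positive if $t>5\delta/2$. Hence $Y=z$ outside the event $\{N<d/2\}$. This event has probability at most $e^{-d/8}$, and on it $\norm{X-e_k}\le3/2$. Since $\expec[(X-e_k)\indic_{z=k}]=0$,
\[
\norm{c_k-e_k}=\frac{\norm{\expec[(X-e_k)(\indic_{Y=k}-\indic_{z=k})]}}{\prob(Y=k)}\le2Ke^{-d/8}.
\]
Thus $5\delta/2<1/d$, and \eqref{eq:ray} shows that $Y=z$ whenever $N\ge1$. On $\{N=0\}$ the variable $Y$ is constant. The error is therefore $r_0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\eta=\prob(N<m)\in(0,1)$.

\medskip
\textbf{Step 1: the kernel satisfies \eqref{eq:vanish}.} If $m>L/2$, any two sets of size at least $m$ intersect, so there is nothing to prove. Let $m\le L/2$. The matrices $D_m$ and $P$ commute with the permutations of $[L]$, and hence so does $\Gamma$. These permutations act transitively on ordered pairs of disjoint $m$-sets. So $\Gamma$ takes a single value on such pairs, and $\tr(\Gamma D_m)$ is a positive multiple of that value. By \eqref{eq:gamma},
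\[
\tr(\Gamma D_m)=1-\frac{\norm{D_m-P}_*}{\calE(L,m)-1}=0 .
\]
Thus $\Gamma$ vanishes on disjoint pairs. Subsets of disjoint sets are disjoint, so $g$ vanishes on disjoint pairs too.

\medskip
\textbf{Step 2: the spectrum.} Let $m\le L/2$, and let $\mu'$ be $\mu$ conditioned on $N\ge m$. For a function $f$ on $m$-sets, let $Vf(S)$ be the average of $f$ over the $m$-subsets of $S$. If $S$ has law $\mu'$, a uniformly chosen $m$-subset of $S$ is a uniform $m$-subset of $[L]$. So $V$ is a conditional expectation. It is a contraction from $L^2$ of the uniform law to $L^2(\mu')$, and $V1=1$, $V^*1=1$.

The operator $G$ vanishes on functions supported on $\{N<m\}$. On functions supported on $\{N\ge m\}$ it equals $(1-\eta)V\Gamma V^*$. Hence $\indic_{N\ge m}$ is an eigenfunction with eigenvalue $1-\eta$, and $G$ has norm at most $(1-\eta)/(\calE(L,m)-1)$ on its orthogonal complement. If $m>L/2$, then $G$ has rank one, with the same eigenfunction. In both cases the hypothesis implies that the $K$ leading eigenfunctions of $M$ span $\matR^K\otimes\indic_{N\ge m}$.

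\medskip
\textbf{Step 3: $K$-means.} We may take $X=\indic_{N\ge m}\,e_z$. It has an atom of mass $\eta$ at the origin and an atom of mass $b=(1-\eta)/K$ at each $e_k$. Since $Y$ is a function of $X$ with $K$ values, exactly two of these $K+1$ atoms share a cluster. Merging $e_j$ with $e_k$ costs $b$, whereas merging the origin with $e_k$ costs $b\eta/(b+\eta)<b$. So the origin joins one of the $e_k$, and the error is $(1-1/K)\eta$. \qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exponent}}\label{app:lower}

Let $(X,Y)$ be a limit output. Let $\mathcal D$ be the set of patterns $S$ for which the types $(1,S)$ and $(2,S)$ lie in different clusters. For $S\notin\mathcal D$ at least one of these two types is misclassified, so
\begin{equation}\label{eq:errD}
\min_\pi\prob(Y\ne\pi(z))\ge\frac{1-\mu(\mathcal D)}{K}.
\end{equation}
We may assume that $\mathcal D$ is not empty. We show that $G$ is then close to rank one (Step~1), that its leading eigenfunction must be small on many patterns (Step~2), and that few of those patterns belong to $\mathcal D$ (Step~3).

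\medskip
\textbf{Step 1.} Let $v=\sqrt{K/2}\,(e_1-e_2)$, which has norm one for the uniform law on $[K]$. Decompose $\matR^K$ orthogonally into the constant vectors, the line spanned by $v$, and a space $W$ of dimension $K-2$. The tensor product of each part with $L^2(\mu)$ is invariant under $M$, and $h$ acts only on the first. The operator $KM$ acts as $G/\kappa$ on $v\otimes L^2(\mu)$ and as $K-2$ copies of $G$ on $W\otimes L^2(\mu)$. If $h=0$, the constant vectors give one more copy of $G$. Under either hypothesis of the theorem there are at least $K/2$ copies of $G$, and therefore
\begin{equation}\label{eq:copies}
\sigma_K(KM)\ge\sigma_2(G).
\end{equation}

The difference $\Phi(1,S)-\Phi(2,S)$ depends only on the components of $\phi_1,\dots,\phi_K$ in $v\otimes L^2(\mu)$. Since $\mathcal D\ne\emptyset$, one of these components is nonzero. Every nonzero component is an eigenfunction of $KM$ whose eigenvalue is at least $\sigma_K(KM)$ in absolute value. So $0<\sigma_K(KM)\le\sigma_1(G)/\kappa$, and \eqref{eq:copies} gives
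\begin{equation}\label{eq:rankone}
\sigma_2(G)\le\sigma_1(G)/\kappa,\qquad\sigma_1(G)>0 .
\end{equation}
Let $u$ be a unit eigenfunction of $G$ for its eigenvalue of largest absolute value. By \eqref{eq:copies}, $\kappa>1$ and $\sigma_K(M)>0$, we have $\sigma_K(KM)>\sigma_2(G)/\kappa$. Hence the component of each $\phi_j$ in $v\otimes L^2(\mu)$ has the form $a_j\,v\otimes u$. Bessel's inequality gives $\sum_ja_j^2\le1$, so
\begin{equation}\label{eq:close}
\norm{\Phi(1,S)-\Phi(2,S)}\le\sqrt{2K}\,|u(S)|\qquad\text{for all } S .
\end{equation}

\medskip
\textbf{Step 2.} We claim that for every $t>0$,
\begin{equation}\label{eq:small}
\mu(|u|<t)\ge\expec\Big[\Big(1-\frac NL\Big)\indic_{N\le m}\Big]-\frac1t\sqrt{\frac{L\,\calE(L,m)}{\kappa}} .
\end{equation}
Let $\tilde G$ be the matrix with entries $\sqrt{\mu(S)\mu(T)}\,g(S,T)$, divided by the eigenvalue of $u$. Let $U_S=\sqrt{\mu(S)}\,u(S)$. By \eqref{eq:rankone}, $\tilde G=UU^T+R$ with $\norm R\le1/\kappa$.

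Fix $0\le j\le m$ and put $\beta_j=\prob(N=j)$. Let $F$ be the family of $j$-sets with $|u|\ge t$, and let $x_j=|F|/\binom Lj$. Let $\Sigma$ be the diagonal matrix indexed by $j$-sets with entries $\sign(u(S))\indic_{S\in F}$. Put $B=\Sigma D_j\Sigma$, extended by zeros to all patterns. Then $B$ is supported on disjoint pairs, so $\tr(\tilde GB)=0$ by \eqref{eq:vanish}. Also $\norm B_*\le\calE(L,j)\le\calE(L,m)$ by Lemma~\ref{lem:kneser}. Every $j$-set has mass $\beta_j/\binom Lj$, and hence
\begin{equation}\label{eq:dual}
t^2\beta_j\,\frac{\indic_F^TD_j\indic_F}{\binom Lj}\le U^TBU=-\tr(RB)\le\frac{\calE(L,m)}{\kappa}.
\end{equation}
By Lemma~\ref{lem:kneser}, all eigenvalues of $D_j$ are at least $-j/(L-j)$. Split $\indic_F$ into its mean and its centred part. When $x_j\ge j/L$, this gives
\[
\frac{\indic_F^TD_j\indic_F}{\binom Lj}\ge x_j^2-\frac{j}{L-j}\,x_j(1-x_j)=\frac{x_j(x_j-j/L)}{1-j/L}\ge\Big(x_j-\frac jL\Big)^2 .
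\]
Together with \eqref{eq:dual}, this shows that $\beta_j(x_j-j/L)_+^2\le\calE(L,m)/(\kappa t^2)$. By the Cauchy--Schwarz inequality and $m+1\le L$,
\[
\sum_{j\le m}\beta_j\Big(x_j-\frac jL\Big)_+\le\frac1t\sqrt{\frac{L\,\calE(L,m)}{\kappa}} .
\]
Since $\mu(|u|<t)\ge\sum_{j\le m}\beta_j(1-x_j)$, we obtain \eqref{eq:small}.

\medskip
\textbf{Step 3.} The $\phi_j$ are orthonormal and $\rho\le1/2$, so $\norm{\Phi(\tau)}^2\le1/\nu(\tau)\le K\rho^{-L}$ for every type $\tau$. Lemma~\ref{lem:kmeans} thus applies with $\ell\le C_KL\log(1/\rho)$. Suppose that $S\in\mathcal D$ and $|u(S)|<t$. By \eqref{eq:close}, the point $\Phi(1,S)$ is within $\sqrt{2K}\,t$ of a point of another cluster. The type $(1,S)$ has mass $\mu(S)/K$, so Lemma~\ref{lem:kmeans} gives
\begin{equation}\label{eq:margin}
\mu\big(\mathcal D\cap\{|u|<t\}\big)\le C_K\,t\sqrt{L\log(1/\rho)} .
\end{equation}

\medskip
\textbf{Conclusion.} By \eqref{eq:small} and \eqref{eq:margin},
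\[
1-\mu(\mathcal D)\ge\expec\Big[\Big(1-\frac NL\Big)\indic_{N\le m}\Big]-\frac1t\sqrt{\frac{L\,\calE(L,m)}{\kappa}}-C_K\,t\sqrt{L\log(1/\rho)} .
\]
Choose $t^4=\calE(L,m)/(\kappa\log(1/\rho))$ and apply \eqref{eq:errD}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Let $m_-=\lfloor\rho L-L^{2/3}\rfloor$, so that $\prob(N<m_-)\to0$ as $L\to\infty$. If $\rho>1/2$, then $m_->L/2$ for large $L$, and Theorem~\ref{thm:upper} gives $\kappa^*(L)=\infty$. If $\rho\le1/2$, it gives $\kappa^*(L)\ge\calE(L,m_-)-1$ for large $L$.

For the converse let $\rho\le1/2$ and $m_+=\lfloor\min(\rho L+L^{2/3},L/2)\rfloor$. Then
\[
\expec[(1-N/L)\indic_{N\le m_+}]\ge\tfrac12\,\prob(N\le m_+)\ge\tfrac14-o(1).
\]
Take $\kappa=L^3\calE(L,m_+)$. By Theorem~\ref{thm:lower}, every affine rule has limiting error at least $\frac1{4K}-o(1)>\varepsilon$ on $\Pi_\kappa$. So $\kappa^*(L)\le L^3\calE(L,m_+)$ for large $L$. Both bounds have exponent $\Lambda(\rho)$ by Lemma~\ref{lem:kneser}.
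\end{proof}

\section{Proof of Theorem~\ref{thm:iter}}\label{app:iter}

Constants in $O(\cdot)$ depend only on $\rho$, $a$ and $p$. We take $L$ large in terms of these parameters, and then let $n\to\infty$. Put
\[
L'=L-1,\qquad s^2=\rho(1-\rho),\qquad\bar w=\frac1{L'}\sum_{l\ge2}w_l,\qquad\gamma_t=1-(1-\rho^2)^t,\qquad\eta=e^{-L/4}.
\]
We will show that at step $t$ the imputed entries are close to $0$ in layer $1$ and close to $p\gamma_t$ in the other layers.

\medskip
\textbf{Step 1: an ideal operator.} Code the labels by $x=\pm1$. Suppose that the imputed entries equal $0$ in layer $1$ and $p\gamma$ in the other layers, where $\gamma\in[0,1]$. The mean of the sum of the layers is then $p$ times the kernel
\[
M_\gamma\big((x,S),(x',T)\big)=H_\gamma(S,T)+\kappa^{-1}xx'H_0(S,T),
\]
where
\[
H_\gamma=a\,w_1\otimes w_1+L'\gamma\,1\otimes1+L'(1-\gamma)\,\bar w\otimes\bar w+(1-\gamma)\sum_{l\ge2}(w_l-\bar w)\otimes(w_l-\bar w).
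\]
The two terms of $M_\gamma$ are positive semidefinite and act on orthogonal subspaces. Since $\norm{H_0}=\rho^2L+O(1)$ and $\kappa\ge\kappa_0$, the second term has norm at most $s^2+O(1/L)$.

The last sum in $H_\gamma$ has norm at most $s^2$, and it vanishes on the span of $1$, $w_1$ and $\bar w$. An orthonormal basis of this span is $1$, $(w_1-\rho)/s$, $\sqrt{L'}(\bar w-\rho)/s$. Put $\theta=\gamma+(1-\gamma)\rho^2\ge\rho^2$. In this basis the other three terms of $H_\gamma$ add up to
\begin{equation}\label{eq:arrow}
\begin{pmatrix}
L'\theta+a\rho^2&a\rho s&\sqrt{L'}(1-\gamma)\rho s\\
a\rho s&as^2&0\\
\sqrt{L'}(1-\gamma)\rho s&0&(1-\gamma)s^2
\end{pmatrix}.
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be its eigenvalues. Interlacing with the lower right $2\times2$ block gives $\lambda_3\le s^2$ and $\lambda_2\le as^2$. Interlacing with the upper left block gives $\lambda_2\ge as^2-O(1/L)$. The trace gives $\lambda_1=L'\theta+O(1)$. So $\lambda_1$ and $\lambda_2$ are the two leading eigenvalues of $M_\gamma$, and each is at distance at least $(a-1)s^2/2$ from the rest of the spectrum.

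Let $(y_0,y_1,y_2)$ be a unit eigenvector of \eqref{eq:arrow}. For $\lambda_1$, the last two rows give $y_1=O(1/L)$ and $y_2=O(L^{-1/2})$. With a suitable sign, the eigenfunction therefore satisfies
\begin{equation}\label{eq:phi1}
\norm{\phi_1}_\infty=O(1),\qquad\norm{\phi_1-1}_{L^2}=O(L^{-1/2}).
\end{equation}
For $\lambda_2$, the third row and then the first row give
\[
y_2=\frac{\sqrt{L'}(1-\gamma)\rho}{s(a-1+\gamma)}\big(1+O(1/L)\big)y_0,\qquad
L'y_0\Big(\theta+\frac{(1-\gamma)^2\rho^2}{a-1+\gamma}+O(1/L)\Big)=-a\rho s\,y_1 .
\]
With a suitable sign, it follows that $y_0=O(1/L)$, $y_1=1+O(1/L)$ and $\sqrt{L'}\,y_2=-b(\gamma)+O(1/L)$, where
\[
b(\gamma)=\frac{a\rho^2(1-\gamma)}{a\rho^2(1-\gamma)+\gamma(a-1+\gamma)}\in[0,1].
\]
Hence, uniformly over patterns and over $\gamma$,
\begin{equation}\label{eq:phi2}
\phi_2=s^{-1}\big(w_1-\rho-b(\gamma)(\bar w-\rho)\big)+O(1/L).
\end{equation}
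Since $b(\gamma)\to0$ as $\gamma\to1$, we can choose $t_0=t_0(\rho,a)$ such that $b(\gamma_t)\le0.4$ for all $t\ge t_0$.

\medskip
\textbf{Step 2: a good event.} Let $E$ be the matrix $(np)^{-1}\sum_lA^{(l),0}$ minus the matrix with entries $M_0(\tau_i,\tau_j)/n$. Let $\mathcal B$ be the set of nodes with $\bar w\ge\rho+0.4$. By Hoeffding's inequality and \eqref{eq:LR}, there is an event of probability tending to one on which the following statements hold, with deterministic $o(1)$ terms.
\begin{itemize}
\item The frequencies of the types are $\nu+o(1)$, and $|\mathcal B|\le\eta n$.
\item $\norm E=o(1)$ and $\max_{i,\tau}\big|\sum_{j:\tau_j=\tau}E_{ij}\big|=o(1)$.
\item For each $l\ge2$ and each of the four blocks defined by $\{J_1,J_1^c\}$, a fraction $\rho^2+o(1)$ of the block lies in $J_l\times J_l$, and the average of $A^{(l)}$ over that part is $p+o(1)$.
\end{itemize}
This event does not involve $t$. The rest of the proof is deterministic on it.

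\medskip
\textbf{Step 3: from the imputed values to the partition.} Let $\delta_t$ be the largest imputed entry of $A^{(1),t}/p$. Let $\delta'_t$ be the largest distance from $\gamma_t$ of an imputed entry of $A^{(l),t}/p$ with $l\ge2$. We show that if $\delta_t,\delta'_t\le L^{-3}$, then one cluster $\mathcal C$ of $\hat z^t$ satisfies
\begin{equation}\label{eq:trap}
J_1\setminus\mathcal B\subset\mathcal C\subset J_1,\qquad\text{and}\qquad\mathcal C=J_1\ \text{ if } t\ge t_0 .
\end{equation}

Write $\hat M=(np)^{-1}\sum_lA^{(l),t}=\bar M+E+\Delta$, where $\bar M_{ij}=M_{\gamma_t}(\tau_i,\tau_j)/n$ and $|\Delta_{ij}|\le L^{-2}/n$. View $\phi_1$ and $\phi_2$, computed for $\gamma=\gamma_t$, as vectors indexed by the nodes, and use the norm $\norm f_n^2=n^{-1}\sum_if_i^2$. Uniformly in $\gamma_t$, the eigenvalues of $\bar M$ are within $o(1)$ of those of $M_{\gamma_t}$ completed by zeros, and $\bar M\phi_j=\lambda_j\phi_j+o(1)$ entrywise. We have $\norm{E+\Delta}\le L^{-2}+o(1)$. By the gaps of Step~1, Weyl's inequality and the Davis--Kahan theorem, the two leading eigenpairs of $\hat M$, with $\|\hat\phi_j\|_n=1$ and suitable signs, satisfy
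\[
|\hat\lambda_j-\lambda_j|+\|\hat\phi_j-\phi_j\|_n=O(L^{-2}),\qquad j=1,2 .
\]
To get an entrywise bound, write
\[
\hat\lambda_j\hat\phi_j=\bar M\phi_j+(E+\Delta)\phi_j+\hat M(\hat\phi_j-\phi_j).
\]
The second term is $O(L^{-2})$ entrywise by Step~2, since $\phi_j$ is a bounded function of the type. The entries of $\hat M$ are $O(L/n)$, so the third term is $O(1/L)$ entrywise. Thus $\|\hat\phi_j-\phi_j\|_\infty=O(1/L)$.

By \eqref{eq:phi1} and \eqref{eq:phi2}, the points $(\hat\phi_1(i),\hat\phi_2(i))$ have norm $O(1)$. Their mean square distance from the points $(1,(w_1(S_i)-\rho)/s)$ is $O(1/L)$. The latter take two values, with frequencies $\rho+o(1)$ and $1-\rho+o(1)$. So the optimal $2$-means cost is $O(1/L)$, and each of the two values is within $O(L^{-1/2})$ of an optimal centre. Let $\mathcal C$ be the cluster whose centre is near the value with $w_1=1$. Each node joins its nearest centre. By \eqref{eq:phi2}, a node is in $\mathcal C$ if its score
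\[
w_1-b(\gamma_t)(\bar w-\rho)
\]
exceeds $1/2+O(L^{-1/2})$, and it is outside $\mathcal C$ if the score is below $1/2-O(L^{-1/2})$. A node outside $J_1$ has score at most $\rho<1/2$. A node of $J_1$ has score at least $0.6$ if it is not in $\mathcal B$, or if $t\ge t_0$. This proves \eqref{eq:trap}.

\medskip
\textbf{Step 4: from the partition to the imputed values.} Assume \eqref{eq:trap} at step $t$.

Let $l\ge2$. The partition differs from $\{J_1,J_1^c\}$ in at most $\eta n$ nodes. So in each block the observed entries contribute $\rho^2+O(\eta)$ to the average of $A^{(l),t}/p$, and the imputed entries make up a fraction $1-\rho^2+O(\eta)$ of the block. Since $\gamma_{t+1}=\rho^2+(1-\rho^2)\gamma_t$,
\begin{equation}\label{eq:rec1}
\delta'_{t+1}\le(1-\rho^2/2)\,\delta'_t+O(\eta).
\end{equation}

In layer $1$, every imputed entry has an index in $J_1^c\subset\mathcal C^c$, so it receives the average of a block that has $\mathcal C^c$ as one side. The fraction of observed entries in such a block is at most $|J_1\setminus\mathcal C|/|\mathcal C^c|$. This is $O(\eta)$, and it is zero for $t\ge t_0$. Hence
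\begin{equation}\label{eq:rec2}
\delta_{t+1}\le\delta_t+O(\eta)\,\indic_{t<t_0}.
\end{equation}

\medskip
\textbf{Conclusion.} We have $\delta_0=\delta'_0=0$. If \eqref{eq:trap} holds up to step $t$, then \eqref{eq:rec1} and \eqref{eq:rec2} give $\delta_{t+1},\delta'_{t+1}\le C\eta$, where $C$ depends neither on $t$ nor on $L$. Choose $L_0$ so that $C\eta\le L^{-3}$ for $L\ge L_0$. Step~3 then gives \eqref{eq:trap} at step $t+1$, so it holds for all $t$ by induction. Finally, $J_1$ is independent of the labels, so the partition $\{J_1,J_1^c\}$ has misclustering rate $1/2-o_P(1)$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

We use the following form of Theorem~5.2 of \citet{leirinaldo}. If $A$ is the adjacency matrix of a graph on $n$ nodes with independent edges of probability at most $\alpha_n$, and $n\alpha_n\ge\log n$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:LR}
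\norm{A-\expec A}\le C\sqrt{n\alpha_n},
\end{equation}
where $C$ is an absolute constant. The first lemma is a compactness argument in the spirit of \citet{pollard}.

\begin{lemma}\label{lem:limit}
If every limit output of an affine rule has error in $[r_-,r_+]$, then the output of the rule satisfies $r_--o_P(1)\le r(\hat z,z)\le r_++o_P(1)$.
\end{lemma}

\begin{proof}
Let $\bar A_{ij}=M(\tau_i,\tau_j)$ and condition on the types. Up to a diagonal matrix with entries $O(\alpha_n)$, the matrix $\hat A-\alpha_n\bar A$ is a fixed linear combination of submatrices of the $A^{(l)}-\expec A^{(l)}$. By \eqref{eq:LR} and the law of large numbers, there are events of probability tending to one on which $\|\hat A/\alpha_n-\bar A\|=o(n)$ and the frequencies of the types are $\nu+o(1)$. It suffices to show that any sequence of outcomes in these events has a subsequence along which $r(\hat z,z)$ tends to the error of a limit output.

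By Weyl's inequality, the $K$ leading eigenvalues $\hat\lambda_j$ of $\hat A/(n\alpha_n)$ satisfy $|\hat\lambda_j|\to\sigma_j(M)>0$. Normalize the eigenvectors $\hat\phi_j$ to have Euclidean norm $\sqrt n$. Then $\hat\phi_j$ is at distance $o(\sqrt n)$ from $\bar A\hat\phi_j/(n\hat\lambda_j)$, which is a bounded function of the type. Along a subsequence the eigenvalues and these functions converge. Their limits $\phi_j$ are orthonormal eigenfunctions of $M$. Along a further subsequence, the empirical law of $(\tau_i,\hat z(i))$ converges to the law of a pair $(\tau,Y)$. Put $X=\Phi(\tau)$.

For a fixed partition, the square root of the $K$-means cost is a $1$-Lipschitz function of the data matrix in Frobenius norm. Moreover, $\expec\norm{X-\expec[X|Y]}^2$ is continuous in the law of $(\tau,Y)$. So the cost of $\hat z$, divided by $n$, tends to $\expec\norm{X-\expec[X|Y]}^2$. Any competing pair $(\tau,Y')$ is also a limit of partitions of the nodes, and their costs converge in the same way. Hence $Y$ is optimal and $(X,Y)$ is a limit output. Its error is the limit of $r(\hat z,z)$.
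\end{proof}

It is classical that the boundaries of an optimal quantizer carry no mass \citep{graf}. We need a quantitative version for isotropic data.

\begin{lemma}\label{lem:kmeans}
Let $X$ take finitely many values in $\matR^K$, with $\expec XX^T=I_K$ and $\norm X\le R$. Put $\ell=\log(2R)$. Let $Y$ minimize $\expec\norm{X-\expec[X|Y]}^2$ among $[K]$-valued random variables. Then $Y$ takes all $K$ values and is a function of $X$. For $\delta\ge0$, the probability that $X$ is within distance $\delta$ of a value of $X$ in another cluster is at most $20K^{5/2}\delta\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $V_j$ be the optimal cost with $j$ centres. We first bound $V_{K-1}-V_K$ from below. Take $K-1$ optimal centres and a unit vector $e$ orthogonal to all of them, and put $\xi=\langle e,X\rangle$. Let $c$ be one of these centres and let $t>0$. Adding the centre $c\pm te$ lowers by at least $t^2$ the cost of each point that is assigned to $c$ and has $\pm\xi\ge t$. There are fewer than $2K$ choices of $c$ and of the sign, so
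\[
t^2\,\prob(|\xi|\ge t)\le2K(V_{K-1}-V_K).
\]
Splitting the following integral at $t=1/2$ gives
\[
1=\expec\xi^2=\int_0^R2t\,\prob(|\xi|\ge t)\,dt\le\frac14+4K\ell\,(V_{K-1}-V_K).
\]
Thus $V_{K-1}-V_K\ge3/(16K\ell)$, and in particular $Y$ takes all $K$ values. Let $c_a=\expec[X|Y=a]$. Assigning all of cluster $b$ to the centre $c_a$ raises the cost by $\prob(Y=b)\norm{c_a-c_b}^2$. Hence
\begin{equation}\label{eq:sep}
\norm{c_a-c_b}^2\ge\frac3{16K\ell}\qquad(a\ne b).
\end{equation}

By optimality, $c_Y$ is almost surely a centre nearest to $X$. Fix $a\ne b$ and put $d=\norm{c_a-c_b}$. Let $\mathcal A$ be the event that $Y=a$ and $X$ is within $\delta$ of the hyperplane that bisects $c_a$ and $c_b$. Suppose that $q=\prob(\mathcal A)>0$. Reassigning $\mathcal A$ to $c_b$ raises the cost by at most $2q\delta d$. Moving $c_b$ to the mean of its new cluster then lowers the cost by
\[
\frac{q^2}{\prob(Y=b)+q}\norm{\expec[X|\mathcal A]-c_b}^2\ge\frac{q^2d^2}4,
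\]
because $\expec[X|\mathcal A]$ lies in the closed half-space that contains $c_a$. Optimality and \eqref{eq:sep} give $q\le8\delta/d\le20\delta\sqrt{K\ell}$.

The case $\delta=0$ shows that the nearest centre is almost surely unique, so $Y$ is a function of $X$. A point of cluster $a$ within $\delta$ of a point of cluster $b$ is within $\delta$ of their bisecting hyperplane. Summing over $a$ and $b$ completes the proof.
\end{proof}

The closed form \eqref{eq:energy} is known \citep{lvwang}. We include a short derivation.

\begin{lemma}\label{lem:kneser}
Let $0\le m\le L/2$. The eigenvalues of $D_m$ are at least $-m/(L-m)$. The number $\calE(L,m)$ is nondecreasing in $m$ and satisfies \eqref{eq:energy}. If $L\to\infty$ and $m/L\to\rho$, then $L^{-1}\log\calE(L,m)\to\Lambda(\rho)$.
\end{lemma}

\begin{proof}
The Kneser graph has the eigenvalues $(-1)^j\binom{L-m-j}{m-j}$ with multiplicities $\binom Lj-\binom L{j-1}$, for $0\le j\le m$; see \citet{lovasz} or \citet[Section~9.4]{godsil}. So the eigenvalues of $D_m$ are
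\[
(-1)^j\prod_{i=0}^{j-1}\frac{m-i}{L-m-i}.
\]
Their absolute values are nonincreasing in $j$ and nondecreasing in $m$. This proves the bound on the eigenvalues and the monotonicity of $\calE$.

The multiplicity of the $j$-th eigenvalue is the coefficient of $x^j$ in $(1-x)(1+x)^L$, and $\binom{L-m-j}{m-j}$ is the coefficient of $x^{m-j}$ in $(1-x)^{-(L-2m+1)}$. Substitute $y=x/(1+x)^2$, for which $1-4y=\big(\frac{1-x}{1+x}\big)^2$ and $\frac{dy}{y}=\frac{1-x}{1+x}\frac{dx}{x}$. Integrating over small loops around the origin gives
\begin{align*}
\binom{L-m}m\calE(L,m)&=\frac1{2\pi i}\oint\frac{(1+x)^L}{(1-x)^{L-2m}}\,\frac{dx}{x^{m+1}}
=\frac1{2\pi i}\oint(1-4y)^{-(L-2m+1)/2}\,\frac{dy}{y^{m+1}}\\
&=\frac{2^m}{m!}\prod_{j=1}^m(L-2m+2j-1),
\end{align*}
which is \eqref{eq:energy}. The last product is within a factor $\sqrt L$ of $\sqrt{L!/(L-2m)!}$. Hence $\calE(L,m)$ is within a factor $\sqrt L$ of $2^m\sqrt{L!\,(L-2m)!}\,/\,(L-m)!$, and Stirling's formula gives the limit.
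\end{proof}

\end{document}
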